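# ADVANTAGE SHAPING BEYOND THE FIRST MOMENT: GRPO HAS THE OPTIMAL ERROR EXPONENT IN A MEAN-FIELD MODEL OF ROLLOUT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advantage shaping is usually judged by the objective that its expected update ascends. We study a model in which shaping acts through the noise of the update. The policy is log-linear and different prompts have orthogonal expected gradients, but reward-irrelevant tokens share parameters with all prompts. For SGD with a constant step size we derive a mean-field equation in the limit of many prompts and small steps. We analyze it as the interference strength $L$ grows, at times that are superpolynomial and subexponential in $L$. Suppose that the base log-odds are $o(L)$ and that a fixed fraction of them is bounded. Then unshaped training (RLOO, Dr. GRPO) stalls at accuracy exactly $\frac12+\frac1\pi$, for every group size $G$. For $G\ge4$, α-GRPO does strictly better for every $\alpha\in[0,1)$, and its error is $G^{-\min(\alpha,1-\alpha)+o(1)}$ as $G\to\infty$. No fixed nonnegative shaping has error below $c/\sqrt G$. In this regime, GRPO's division by the standard deviation ($\alpha=\frac12$) therefore attains the optimal exponent. Annealing α to 1 after the plateau is reached leaves the accuracy unchanged. For base log-odds spread over the scale $L$, we find an explicit interference threshold below which the accuracy does not move.

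## 1 INTRODUCTION

GRPO (Shao et al., 2024) centers the rewards within a group of responses and divides them by their standard deviation. The division biases the gradient of the mean reward, and RLOO (Ahmadian et al., 2024) and Dr. GRPO (Liu et al., 2025) omit it. Anonymous (2026) places both choices in the family α-GRPO, computes its expected update, and shows that annealing α to 1 restores stationarity bounds for the mean reward. That paper asks for an analysis beyond the first moment that accounts for the probability of mixed groups, and for a treatment of asymmetric shaping. It also leaves open the question behind the family: can shaping produce a better final policy, and which α is best?

We answer this in a solvable model. Its expected update improves every prompt under every shaping rule. The sampled update instead reaches a plateau whose height depends on the shaping, and as the group size grows the best exponent is the one GRPO uses.

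### 1.1 SETUP AND REQUIRED BACKGROUND

**Shaped updates.** There are $n$ prompts and rewards are binary. Each step draws $B$ independent uniform prompts $Q_b$ and $G\ge2$ on-policy responses $O_{b,i}$ for each. Let $R_{b,i}$ be the rewards and $K_b=\sum_iR_{b,i}$. A *shaping* is a nonzero vector $f=(f_1,\dots,f_{G-1})$ with nonnegative entries, extended by $f_0=f_G=0$. The update is

$$\theta_{\ell+1}=\theta_\ell+\frac{\eta}{BG}\sum_{b,i}f_{K_b}\Big(R_{b,i}-\frac{K_b}{G}\Big)\nabla\log\pi_{\theta_\ell}(O_{b,i}\mid Q_b),\qquad\theta_0=0. \tag{1}$$

Put $m_k=\frac kG(1-\frac kG)$. For $\alpha\in[0,1]$, α-GRPO uses $f_k=m_k^{\alpha-1}$. Thus $\alpha=1$ is the unshaped rule and $\alpha=\frac12$ is GRPO. The mean pass probability, or accuracy, is denoted by $J(\theta)$.

**Two moments.** For a prompt with log-odds $z$, let $\rho(z)=1/(1+e^{-z})$ and $K\sim\mathrm{Bin}(G,\rho(z))$. Define

$$N(z)=\mathbb E[f_Km_K],\qquad V(z)=\mathbb E[f_K^2m_K].$$

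The first moment is $N=\rho(1-\rho)F_G'(\rho)$, where $F_G$ is the finite-group objective of Davis & Recht (2025) and Anonymous (2026). The second moment $V$ is the mean squared advantage. For GRPO it is exactly the mixed-group probability $1-\rho^G-(1-\rho)^G$.

A beta integral gives $\int\mathbb P(K=k)\,dz=1/(Gm_k)$ for $0<k<G$. Hence

$$C:=\int N=\frac1G\sum_kf_k,\qquad \int V=\frac1G\sum_kf_k^2.$$

We write

$$f_*=\max_kf_k,\qquad \bar f=\frac{\sum_kf_k^2}{\sum_kf_k},\qquad \chi=\frac{\bar f}{f_*}.$$

Note that $V\le f_*N$ and $N(z)\le f_*e^{-|z|}$.

**The policy.** A response consists of an answer token $y\in\{0,1\}$, which equals the reward, and filler tokens $\xi\in\{\pm1\}^n$, which do not affect it. Given base log-odds $z_q^0$ and a coupling $\kappa>0$, let

$$\pi_\theta(y,\xi\mid q)\propto\exp\Big(y\,(z^0_q+\theta_q)+\kappa\sum_{j=1}^n\theta_j\xi_j\Big),\qquad\theta\in\mathbb R^n. \tag{2}$$

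Prompt $q$ has log-odds $z_q=z_q^0+\theta_q$. The parameter that decides its correctness also takes a small part in the filler of every other prompt. The filler contributes nothing to the expected update, but each mixed group shakes all coordinates. We measure this effect by the *interference strength*

$$L=\frac{\eta\,n\kappa^2}{2BG}. \tag{3}$$

The factor $n\kappa^2$ is the mean squared norm of the filler score at $\theta=0$. So $L$ is large when most of a response's score is unrelated to its reward.

**Related work (more in Appendix A).** Davis & Recht (2025), Thrampoulidis et al. (2026) and Anonymous (2026) describe shaping through $N$. Heckel et al. (2026) show that GRPO is time-optimal for a single-prompt differential equation under a budget on the weights. Zheng (2026) decomposes the one-step variance of shaped estimators. We follow how that variance feeds back into the pass probabilities over a whole run.

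### 1.2 FROM EXPECTED GRADIENTS TO SELF-GENERATED NOISE

The following picture is heuristic, and the theorems make its predictions precise. Noise makes all log-odds diffuse. The learning signal acts only near log-odds zero, where groups are mixed, and pushes prompts to the solved side. As the log-odds spread, mixed groups become rare and the noise weakens.

Two scales result. Once the spread is of order $L\bar f$, solved prompts rarely cross back, while unsolved ones can still diffuse to zero and be captured. Once it is of order $Lf_*$, the noise dies out. A Brownian motion at distance $\bar f$ from an absorbing point survives for time $f_*^2$ with probability of order $\bar f/f_*=\chi$. This is the fraction of prompts left unsolved.

**Table 1:** Plateau error in the mean-field limit under strong interference (assumption (B1) below). We let $L\to\infty$ first and then $G\to\infty$. Constants may depend on α.

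| Shaping | Plateau error |
|---|---|
| $\alpha=1$ (RLOO, Dr. GRPO) | exactly $\frac12-\frac1\pi$ for every $G$ |
| $\frac12<\alpha<1$ | $\Theta(G^{-(1-\alpha)})$ |
| $\alpha=\frac12$ (GRPO) | $\Theta(G^{-1/2}\log G)$ |
| $0<\alpha<\frac12$ | $\Omega(G^{-\alpha})$ and $O(G^{-\alpha}\log G)$ |
| $\alpha=0$ | $\Omega(1/\log G)$ |
| any fixed $f\ge0$ | $\Omega(G^{-1/2})$ |

Our **main contributions** concern policy (2) trained by update (1).

- We derive the mean-field limit of the sampled algorithm (Theorem 1). For GRPO its diffusivity is $L$ times the average mixed-group probability.
- For large $L$ and a class of shapings containing α-GRPO, we determine how far the log-odds diffuse before training stalls. For unshaped training we obtain the exact plateau accuracy (Theorem 2).
- Under strong interference we prove the bounds of Table 1 (Theorem 3 and Corollary 4). The lower bound covers all fixed nonnegative shapings, including asymmetric ones.
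- In the same regime, annealing α upward after the plateau is reached does not change the accuracy (Proposition 5).

## 2 INTERFERENCE AND SHAPING EFFECTS ON THE PLATEAU

### 2.1 THE MEAN-FIELD DYNAMICS

Step $\ell$ is assigned the time $t=\eta\ell/n$.

**Theorem 1 (Mean-field limit).** *Fix $B,G,L,T$ and a shaping, which may depend on $t$ in a Lipschitz way. Let $n\to\infty$, $\eta\to0$ and $\kappa\to0$ subject to (3). Suppose that the empirical law of the $z_q^0$ converges weakly to the law of $Z_0$. Then*

$$dZ_t=N(Z_t)\,dt+\sqrt{2D(t)}\,dW_t,\qquad D(t)=L\,\mathbb EV(Z_t), \tag{4}$$

*has a unique solution, where $W$ is a standard Brownian motion, and*

$$\max_{\ell\le nT/\eta}\mathbb E\big|J(\theta_\ell)-\mathbb E\rho(Z_{\eta\ell/n})\big|\to0.$$

The proof is in Appendix B. From now on we study (4) and write

$$J_L(t)=\mathbb E\rho(Z_t),\qquad s(t)=\int_0^tD(u)\,du.$$

We let $L\to\infty$ with $G$ fixed. Unless stated otherwise, $f$ is fixed and does not depend on time. We call $(t_L)$ *plateau times* if

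$$\log L\ll\log t_L\ll L.$$

Suppose a bound holds in the limit along all plateau times. By a diagonal argument, for each $\varepsilon>0$ there is a $k$ such that it holds within $\varepsilon$ whenever $L\ge k$ and $L^k\le t\le e^{L/k}$.

The base law may depend on $L$ in one of two ways.

- **(B1) Strong interference.** $Z_0/L\to0$ in probability, and $\mathbb P(|Z_0|\le b_0)\ge c_0$ for constants $b_0,c_0>0$. We put $Y=0$.
- **(B2) Comparable scales.** $Z_0=LY$, where $Y$ has a bounded, uniformly continuous density $p_0$.

Let $\Gamma_v(x)=(4\pi v)^{-1/2}e^{-x^2/4v}$, and put $\bar p(\tau)=\mathbb E\,\Gamma_\tau(Y)$. Under (B1) we set $\bar p(0)=\infty$, and under (B2) we set $\bar p(0)=p_0(0)$.

### 2.2 WHERE TRAINING STALLS

**Theorem 2 (Plateau).** *Assume (B1) or (B2). Let $f_1,\dots,f_{G-1}>0$ and $f_{G-1}=f_*$. Define*

$$\tau_*=\inf\{\tau\ge0:\bar p(\tau)\le1/(2f_*)\},$$

*and suppose that $\bar p(\tau)<1/(2f_*)$ for some $\tau>\tau_*$ arbitrarily close to $\tau_*$. Along plateau times, $s(t_L)/L^2\to\tau_*$ and*

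$$\liminf_{L\to\infty}J_L(t_L)\ \ge\ \mathbb P\big(Y+\sqrt2\,W_{\tau_*}>0\big)+\frac1{f_*}\sqrt{\frac{\tau_*}{\pi}}. \tag{5}$$

*If $f$ is constant or $\tau_*=0$, then $J_L(t_L)$ converges to the right-hand side.*

The proof is in Appendix D.1. Under (B2) the theorem gives a threshold.

- If $2f_*p_0(0)<1$, the limiting accuracy equals that of the base model.
- If $2f_*p_0(0)>1$, the log-odds move on the scale $L$. For even $p_0$, the accuracy then strictly increases.

For α-GRPO we have $f_*\asymp G^{1-\alpha}$. At a fixed step size, shaping thus lowers the threshold through the weight it gives to groups with a single failure.

### 2.3 THE OPTIMAL EXPONENT

For symmetric $f$, meaning $f_k=f_{G-k}$, define

$$v_k^\#=\max_{1\le j\le\min(k,G-k)}f_j^2m_j,\qquad \chi^\#=\frac{\sum_{k=1}^{G-1}v_k^\#/m_k}{f_*\sum_kf_k}.$$

If $f_k^2m_k$ is nondecreasing for $k\le G/2$, then $\chi^\#=\chi$.

**Theorem 3 (Plateau error under strong interference).** *Assume (B1). Let $\underline e$ and $\overline e$ be the lower and upper limits of $1-J_L(t_L)$ along plateau times.*

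*(a) For every shaping, $\underline e\ge\chi/2500\ge1/(2500\sqrt G)$.*

*(b) If $f$ is constant, then $\underline e=\overline e=\frac12-\frac1\pi$.*

*(c) If $f$ is positive and nonconstant, and $f_{G-1}=f_*$, then $\overline e<\frac12-\frac1\pi$.*

*(d) If $f$ is positive and symmetric, $f_{G-1}=f_*$, and $f_km_k$ is nondecreasing for $k\le G/2$, then $\overline e\le\pi^2\chi^\#/24$.*

The proof is in Appendix D.2. By (b) and (c), the unbiased rule is strictly the worst among positive shapings that peak at $k=G-1$.

**Corollary 4 (α-GRPO).** *Under (B1), the bounds in Table 1 hold for $\underline e$ and $\overline e$. For $G\ge4$, every $\alpha\in[0,1)$ has strictly smaller plateau error than $\alpha=1$.*

*Proof.* Part (d) applies because $f_km_k=m_k^\alpha$. Part (c) applies when $G\ge4$ and $\alpha<1$. We have $f_*\asymp G^{1-\alpha}$, and $C\asymp1$ except at $\alpha=0$, where $C\asymp\log G$. The average $G^{-1}\sum_kf_k^2$ is of order $1$ for $\alpha>\frac12$, of order $\log G$ for $\alpha=\frac12$, and of order $G^{1-2\alpha}$ for $\alpha<\frac12$. This gives the order of $\chi$.

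For $\alpha\ge\frac12$ we have $\chi^\#=\chi$. For $\alpha<\frac12$ we have $v_k^\#=m_1^{2\alpha-1}$, so $G^{-1}\sum_kv_k^\#/m_k\asymp G^{1-2\alpha}\log G$. ∎

The square root separates two failure modes. For $\alpha>\frac12$, nearly solved prompts carry too little weight to keep the noise alive. For $\alpha<\frac12$, the extreme groups dominate $\sum_kf_k^2$, which delays the point at which solved prompts stop being lost.

**Remark (The expected update errs in both directions).** Dropping the noise from (4) leaves $\dot z=N(z)$. If $Z_0=0$, this flow drives the accuracy to 1, whereas part (a) keeps it away from 1. Now place a fraction $c_0$ of the prompts at log-odds $0$ and the rest at $-\sqrt L$. The flow satisfies $e^{-z(t)}\ge e^{-z(0)}-f_*t$, so its accuracy is at most $c_0+o(1)$ until time $e^{\sqrt L/2}$. With noise, α-GRPO exceeds accuracy $0.81$ in time polynomial in $L$, however small $c_0$ is.

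### 2.4 α-ANNEALING

**Proposition 5 (Annealing on the plateau).** *Assume (B1), and let $t_L'\le t_L$ be plateau times. Run α-GRPO with a Lipschitz schedule that equals $\alpha_0$ until time $t'_L$ and takes values in $[\alpha_0,1]$ afterwards. Then $J_L(t_L)-J_L(t_L')\to0$.*

The proof is in Appendix D.3. Such a schedule can remove the gradient bias entirely, but the accuracy remains that of the starting exponent. A start at $\alpha_0=\frac12$ keeps error $O(G^{-1/2}\log G)$. A start at $\alpha_0=0$ keeps error $\Omega(1/\log G)$. The constant schedule shows that the accuracy is indeed flat across plateau times.

## 3 STOCHASTIC ANALYSIS

Since $D>0$, we may use $s=s(t)$ as a clock. Write $X_s=Z_t$ and $D_s=D(t)$. For another standard Brownian motion, again called $W$,

$$X_s=Z_0+\int_0^sg_u(X_u)\,du+\sqrt2\,W_s,\qquad g_u=\frac N{D_u}.$$

Let $P_v\varphi=\Gamma_v*\varphi$. Itô's formula for $P_{s-u}\varphi(X_u)$ gives

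$$\mathbb E\varphi(X_s)=\mathbb EP_s\varphi(Z_0)+\int_0^s\mathbb E\big[g_u(X_u)\,(P_{s-u}\varphi)'(X_u)\big]du. \tag{6}$$

This extends to bounded measurable $\varphi$ by approximation, since $X_s$ has a density and $|(P_v\varphi)'|\le\|\varphi\|_\infty v^{-1/2}$.

The feedback in (4) controls the total drift. At clock time $s=\tau L^2$,

$$\mathbb Eg_s(X_s)=\frac{a_\tau}L,\qquad a_\tau:=\frac{\mathbb EN(X_s)}{\mathbb EV(X_s)}\ge\frac1{f_*}. \tag{7}$$

If $f$ is positive, then also $a_\tau\le1/\min_kf_k$.

The analysis rests on four lemmas, proved in Appendix C. The first three assume (B1) or (B2) unless they specify one. Lemma 6 and Lemma 7(i) also hold for time-dependent shapings bounded by a constant $f_*$.

**Lemma 6 (The drift acts at one point).** *Let $\log t_L=o(L)$, and let $\tau=\tau_L$ be bounded with $\tau L^2\le s(t_L)$. For $\varphi\in C_b^2$,*

$$\mathbb E\varphi(X_{\tau L^2}/L)=\mathbb EP_\tau\varphi(Y)+\int_0^\tau a_u\,(P_{\tau-u}\varphi)'(0)\,du+o(1)\Big(1+\int_0^\tau a_u\,du\Big).$$

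**Lemma 7 (When the clock stops).** *Fix $\tau>0$.*

*(i) If $\bar p(\tau)<1/(2f_*)$ and $\log t_L=o(L)$, then $s(t_L)<\tau L^2$ for large $L$.*

*(ii) If $f$ is positive and $\bar p>1/(2f_{G-1})$ on $[0,\tau]$, then there is a $k$ with $s(L^k)\ge\tau L^2$ for large $L$.*

**Lemma 8 (The early phase is almost free diffusion).** *Assume (B1). Fix $\Lambda\ge20$ and put $s_\Lambda=(L\bar f/5\Lambda)^2$. For large $L$, the clock reaches $s_\Lambda$ in time $O(L^2)$. For $0<s\le s_\Lambda$ we have $D_s\ge\Lambda C$, and the density $p_s$ of $X_s$ satisfies*

$$p_s\le2\Gamma_s(0),\qquad |p_s(x)-\mathbb E\,\Gamma_s(x-Z_0)|\le\Gamma_s(0)/\Lambda. \tag{8}$$

Later in training the drift is strong, and it could in principle pile prompts up near zero and cause bursts of noise. For symmetric shaping the next lemma excludes this, however $D_s$ varies.

**Lemma 9 (Anti-concentration).** *Suppose that $N$ is even and nonincreasing on $[0,\infty)$. Let $h\ge0$ be continuous, integrable, even and nonincreasing on $[0,\infty)$. For every initial law and every $s>0$ that the clock reaches,*

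$$\mathbb Eh(X_s)\le\Gamma_s(0)\int h.$$

*In particular, $\mathbb P(|X_s|\le r)\le2r\,\Gamma_s(0)$.*

## 4 LIMITATIONS AND FUTURE WORK

The results concern one model. Its learning signals are orthogonal, its noise is isotropic, and noise changes the log-odds without systematically lowering them. The limits are taken in order: first the mean-field limit, then $L\to\infty$, and for Table 1 finally $G\to\infty$. We report no experiments and make no quantitative prediction for language models.

The optimality statement compares fixed shapings under constant-step SGD and strong interference. It does not say that large $L$ is desirable for an easy base model. It does not cover AdamW or growing step sizes, which may keep the noise alive by other means. Large $L$ also lies outside the step-size range of the stationarity theorems in Anonymous (2026), so there is no conflict with them.

Two mathematical questions remain. We determine the exact plateau error only for constant shaping or below the threshold. A factor $\log G$ separates GRPO from the lower bound for all shapings.

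## A MORE RELATED WORK

**Interference and forgetting.** Barakat et al. (2026) study conflicts between the expected gradients of different prompts. *Solvable yet lost* studies the loss of solvable prompts under finite-group updates. *Beyond chance* investigates forgetting empirically by increasing the update noise at a fixed expected update. In our model the expected gradients never conflict, and prompts are both lost and recovered through noise.

**Self-generated diffusion.** A diffusivity proportional to the activity of a population is the central idea of the model of Hébraud & Lequeux (1998) for soft glasses. Sollich et al. (2017) describe how that model freezes after a finite amount of diffusion. Equation (4) has the same feedback, with a drift in place of their resetting mechanism. A drift concentrated at a point is familiar from skew Brownian motion (Harrison & Shepp, 1981).

**Techniques.** Theorem 1 is a propagation-of-chaos statement in the sense of Sznitman (1991). Combining operator splitting with rearrangement is a known method for parabolic comparison (Alvino et al., 1991). Lemma 9 applies it to a class of unimodal functions that lean against the drift.

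## B PROOF OF THEOREM 1

Constants in $O(\cdot)$ depend only on $T,L,B,G$, the shaping and the test function. We suppress the time dependence of $N$ and $V$.

**Well-posedness.** For a continuous $D:[0,T]\to[0,L\sup V]$, let $Z^D$ solve the differential equation in (4) with this $D$. For $\varphi\in C_b^4$ and $T'\le T$, put

$$u(t,z)=\mathbb E[\varphi(Z^D_{T'})\mid Z^D_t=z].$$

The noise is additive and $N$ has bounded derivatives of all orders. Hence $u$ has four bounded $z$-derivatives, with bounds independent of $D$, and $\partial_tu+Nu'+Du''=0$. Itô's formula for $u(t,Z_t^{\tilde D})$ gives

$$|\mathbb E\varphi(Z^D_{T'})-\mathbb E\varphi(Z^{\tilde D}_{T'})|\le O(1)\int_0^{T'}|D-\tilde D|.$$

Take $\varphi=V$. Picard iteration yields a unique solution of (4), and its $D$ is Lipschitz by Itô's formula. Below, $u$ refers to this $D$.

**One step.** Let $\delta=\eta/n$. Coordinate $j$ of the score is

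$$(y-\rho(z_q))\mathbf 1_{j=q}+\kappa(\xi_j-\tanh\kappa\theta_j).$$

The advantages $A_{b,i}=f_{K_b}(R_{b,i}-K_b/G)$ sum to zero within each group. So the increment of $\theta_j$ is $\Delta_j=S_j+U_j$, where

$$S_j=\frac\eta B\sum_bf_{K_b}m_{K_b}\mathbf 1_{Q_b=j},\qquad U_j=\frac{\eta\kappa}{BG}\sum_{b,i}A_{b,i}(\xi_{b,i,j}-\tanh\kappa\theta_j).$$

Given the past, the prompts and the rewards, the $U_j$ are independent and centered. Moreover $\sum_iA_{b,i}^2=Gf_{K_b}^2m_{K_b}$. Write $\langle\psi\rangle_\ell=n^{-1}\sum_j\psi(z_j)$ at step $\ell$. Conditionally on the past,

$$\mathbb E\Delta_j=\delta N(z_j),\qquad \mathbb E\Delta_j^2=2L\delta\langle V\rangle_\ell(1-\tanh^2\kappa\theta_j)+O(\eta\delta).$$

Deterministically, $\sum_j|S_j|=O(\eta)$, $U_j^2=O(\delta)$ and $|\Delta_j|=O(\eta)$. It follows that $\mathbb E|\Delta_j|^3=O(\eta\delta)$. It also follows that $\mathbb E\theta_j^2=O(1)$ up to time $T$, so $\mathbb E\tanh^2\kappa\theta_j=O(\kappa^2)$.

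**Summation.** Put $t_\ell=\ell\delta$. By Taylor's formula, the increment of $\langle u(t_\ell,\cdot)\rangle_\ell$ has conditional mean

$$\delta\big(L\langle V\rangle_\ell-D(t_\ell)\big)\langle u''\rangle_\ell+\delta\,O\Big(\eta+\frac1n\sum_j\tanh^2\kappa\theta_j\Big).$$

The term $n^{-1}\sum_ju'U_j$ has variance $O(\delta/n)$, and all other terms of the increment are $O(\delta)$. The martingale part therefore has total variance $O(1/n+\delta)$. The initial error vanishes uniformly in $T'$, since the functions $u(0,\cdot)$ are uniformly bounded and Lipschitz. Thus, uniformly for $t_\ell\le T$,

$$\mathbb E|\langle\varphi\rangle_\ell-\mathbb E\varphi(Z_{t_\ell})|\le o(1)+O(1)\sum_{i<\ell}\delta\,\mathbb E|\langle V\rangle_i-\mathbb EV(Z_{t_i})|.$$

Apply Gronwall's inequality with $\varphi=V$, and then take $\varphi=\rho$. ∎

## C PROOFS OF THE LEMMAS

We use standard heat-kernel identities. For $0\le x\le y$,

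$$\int_0^\infty(\Gamma_v(x)-\Gamma_v(y))\,dv=\frac{y-x}2,\qquad\int_0^s\Gamma_v(0)\,dv=\sqrt{\frac s\pi}. \tag{9}$$

For $x\ne0$, the function $v\mapsto2|\Gamma_v'(x)|$ is the density of the hitting time of $x$ by $\sqrt2W$. Hence

$$\int_0^s2|\Gamma_v'(x)|\,dv=\operatorname{erfc}\frac{|x|}{2\sqrt s},\qquad\int_0^s2|\Gamma'_{s-u}(x)|\,\Gamma_u(0)\,du=\Gamma_s(x). \tag{10}$$

### C.1 PROOF OF LEMMA 6

Put $r_L=\log t_L+\sqrt L=o(L)$. Returning to real time,

$$\int_0^{s(t_L)}\mathbb E[g_u(X_u);|X_u|>r_L]\,du=\int_0^{t_L}\mathbb E[N(Z_t);|Z_t|>r_L]\,dt\le f_*t_Le^{-r_L}\to0.$$

Apply (6) to $\varphi(\cdot/L)$, and replace the argument $X_u/L$ of the derivative by $0$. The event $|X_u|>r_L$ contributes $o(1)$. By (7), its complement contributes at most $\|\varphi''\|_\infty(r_L/L)\int_0^\tau a_u\,du$. Finally, $\mathbb EP_\tau\varphi(Z_0/L)-\mathbb EP_\tau\varphi(Y)\to0$. ∎

### C.2 PROOF OF LEMMA 7

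**(i)** Suppose that $s(t_L)\ge\tau L^2$ along a subsequence. Apply Lemma 6 to $\varphi=\Gamma_v(\cdot+w)\ge0$, where $v,w>0$. The derivative $(P_u\varphi)'(0)=\Gamma'_{u+v}(w)$ is bounded above by a negative constant on $[0,\tau]$. The integral term therefore absorbs the error $o(1)\int a$. By (7),

$$\frac1{f_*}\int_v^{\tau+v}|\Gamma_u'(w)|\,du\le\mathbb E\,\Gamma_{\tau+v}(Y+w).$$

Let $v\downarrow0$ and then $w\downarrow0$. By (10) we obtain $1/(2f_*)\le\bar p(\tau)$, a contradiction.

**(ii)** Write $f_e=f_{G-1}$. Choose $\delta>0$ with $\bar p\ge(1+\delta)/(2f_e)$ on $[0,\tau]$, and choose $\varepsilon>0$ with $(1+\varepsilon)^2<1+\delta$. Put

$$r=\frac2\varepsilon\log L,\qquad r'=(1+\varepsilon)r.$$

Since $V/N\to f_e$ at $+\infty$, there is a constant $R>0$ with $V\ge f_eN/(1+\varepsilon)$ on $[R,\infty)$.

*The free term.* Uniformly for $s\le\tau L^2$,

$$\mathbb P(|Z_0+\sqrt2W_s|\le r)\ge(1+\delta-o(1))\frac r{Lf_e}. \tag{11}$$

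Under (B2), this follows from uniform continuity of $p_0$. Under (B1) it holds for $s\ge\vartheta L^2$, for any fixed $\vartheta>0$, because $Z_0/L\to0$. For $s\le\vartheta L^2$, the left side is at least

$$c_0\,\mathbb P(|\sqrt2W_{\vartheta L^2}|\le r-b_0)\sim\frac{c_0r}{L\sqrt{\pi\vartheta}},$$

which suffices when $\vartheta$ is small.

*The drift term.* Suppose that $D_u\ge e^{-r}$ on $[0,s]$, where $s\le\tau L^2$. Apply (6) to $\varphi=\mathbf 1_{[-r,r]}$, for which

$$-(P_v\varphi)'(y)=\Gamma_v(y-r)-\Gamma_v(y+r).$$

This is nonpositive for $y\le0$. For $y>0$ we bound the loss on three ranges using (9).

- On $(0,R]$ the kernel is at most $\Gamma_v(r-R)-\Gamma_v(r+R)$, and $\mathbb Eg_u\le1/(L\min_kf_k)$. The loss is $O(1/L)$.
- On $(R,r']$ the kernel is at most $\Gamma_v(0)-\Gamma_v(r+r')$, and $\mathbb E[g_u;X_u>R]\le(1+\varepsilon)/(Lf_e)$. The loss is at most $(1+\varepsilon)^2r/(Lf_e)$.
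- On $(r',\infty)$ the kernel is at most $\Gamma_v(0)$, and $g_u\le f_*e^{r-r'}=f_*L^{-2}$. The loss is $O(1/L)$.

Together with (11), this gives $\mathbb P(|X_s|\le r)\ge cr/L$ for a constant $c>0$.

*Closing the argument.* Positivity of $f_1$ and $f_{G-1}$ implies $V(z)\ge c'e^{-|z|}$ with $c'>0$. Hence $D_s\ge cc're^{-r}\ge2e^{-r}$ for large $L$. Also $D_0\ge2e^{-r}$, since $D_0$ is bounded away from zero under our hypotheses. By continuity, $D_s$ cannot fall to $e^{-r}$ before $s=\tau L^2$. The clock therefore reaches that value by time $\tau L^2e^r=\tau L^{2+2/\varepsilon}$. ∎

### C.3 PROOF OF LEMMA 8

**A conditional estimate.** Suppose that $D_u\ge\lambda C$ on $[0,s]$ for some $\lambda\ge1$. By (6),

$$p_s(x)=\mathbb E\,\Gamma_s(x-Z_0)-\int_0^s\!\!\int\Gamma'_{s-u}(x-y)\,g_u(y)\,p_u(y)\,dy\,du.$$

For bounded measurable drift, transition densities over a time $u$ are $O(u^{-1/2})$ on bounded time intervals (Aronson, 1968). So

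$$M=\sup_{0<u\le s}\frac{\|p_u\|_\infty}{\Gamma_u(0)}$$

is finite. By (10), the double integral is at most

$$\frac M{2\lambda C}\int N(y)\Gamma_s(x-y)\,dy\le\frac{M\,\Gamma_s(0)}{2\lambda}$$

in absolute value. The same holds at all earlier times. Hence $M\le1+M/(2\lambda)$, so $M\le2$, and (8) holds with $\lambda$ in place of $\Lambda$. Since $\int V=C\bar f$,

$$D_s\ge L\big(\mathbb EP_sV(Z_0)-C\bar f\,\Gamma_s(0)/\lambda\big). \tag{12}$$

**Small times.** Let $\lambda=\max(\Lambda,4/c_0)$. Choose a constant $s_1$ such that $P_sV(z)\ge\frac12C\bar f\,\Gamma_s(0)$ for $|z|\le b_0$ and $s\ge s_1$. As long as $D\ge\lambda C$, two bounds hold.

- For $s\le s_1$, the drift is bounded by a constant. So $X_s$ lies in a fixed interval with probability at least $c_0/2$, and $D_s\ge cL$.
- For $s\ge s_1$, (12) gives $D_s\ge\frac14c_0LC\bar f\,\Gamma_s(0)$.

Both exceed $2\lambda C$ when $s\le\vartheta L^2$, with $\vartheta>0$ small and $L$ large. By continuity, $D_s\ge\lambda C$ on $[0,\vartheta L^2]$.

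**Remaining times.** Uniformly for $\vartheta L^2\le s\le s_\Lambda$, we have $\mathbb EP_sV(Z_0)=(1-o(1))C\bar f\,\Gamma_s(0)$. As long as $D\ge\Lambda C$, (12) gives

$$D_s\ge(0.95-o(1))\,LC\bar f\,\Gamma_{s_\Lambda}(0)=(0.95-o(1))\frac5{2\sqrt\pi}\Lambda C>1.3\,\Lambda C.$$

By continuity, $D_s\ge\Lambda C$ up to $s_\Lambda$. This clock value is reached by time $s_\Lambda/(\Lambda C)=O(L^2)$, and (8) follows from the conditional estimate. ∎

### C.4 PROOF OF LEMMA 9

Let $\mathcal K$ consist of the continuous, integrable, unimodal functions $u\ge0$ that satisfy $u(-x)\ge u(x)$ for all $x\ge0$. The last two conditions say that each nonempty level set $\{u>c\}$, $c>0$, is an interval $(a,b)$ with $a+b\le0$.

Let $u^*$ denote the symmetric decreasing rearrangement. For an even function $h$ that is nonincreasing on $[0,\infty)$, write $u\preceq h$ if $\int_{-r}^ru^*\le\int_{-r}^rh$ for all $r>0$.

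**Drift step.** Let $\Psi_\lambda$ be the flow of $\dot z=N(z)$, and let $\lambda\ge0$. The level sets of $u\circ\Psi_\lambda$ are obtained by evolving the endpoints according to $\dot a=-N(a)$ and $\dot b=-N(b)$. The sum $a+b$ decreases, so $|a|\ge|b|$ throughout. Therefore

$$\tfrac d{d\lambda}(b-a)=N(a)-N(b)\le0.$$

Thus composition with $\Psi_\lambda$ preserves $\mathcal K$ and shortens every level set. In particular it preserves the relation $u\preceq h$.

**Diffusion step.** Convolution with a log-concave density preserves unimodality (Ibragimov, 1956). For $x\ge0$,

$$P_vu(-x)-P_vu(x)=\int_0^\infty\big(u(-y)-u(y)\big)\big(\Gamma_v(x-y)-\Gamma_v(x+y)\big)dy\ge0.$$

So $P_v$ preserves $\mathcal K$.

Riesz's inequality states that $\int u_1\,(u_2*u_3)\le\int u_1^*\,(u_2^**u_3^*)$ for nonnegative functions vanishing at infinity (Lieb & Loss, 2001, Chapter 3). If $u\preceq h$ and $|A|=2r$, it gives

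$$\int_AP_vu\le\int u^*\,P_v\mathbf 1_{[-r,r]}\le\int h\,P_v\mathbf 1_{[-r,r]}=\int_{-r}^rP_vh.$$

The middle step holds because $P_v\mathbf 1_{[-r,r]}$ is a positive mixture of indicators of centered intervals. Hence $P_vu\preceq P_vh$.

**Splitting.** Partition $[0,s]$. On each subinterval $I$, first apply $\Psi_\lambda$ with $\lambda=\int_Idu/D_u$, and then add the increment of $\sqrt2W$. As the mesh tends to zero, the endpoint $\hat X$ converges pathwise to $X_s$. This follows from Gronwall's inequality, since $N$ is bounded and Lipschitz.

The function $u(x)=\mathbb E[h(\hat X)\mid Z_0=x]$ arises from $h\in\mathcal K$ by the two steps above. So $u\preceq P_sh$. Letting $r\downarrow0$ in this relation gives

$$\sup u\le P_sh(0)\le\Gamma_s(0)\int h.$$

Dominated convergence proves the first claim. The second follows by approximating an indicator from above. ∎

## D PROOFS OF THE MAIN RESULTS

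### D.1 PROOF OF THEOREM 2

Lemma 7 gives $\tau_L:=s(t_L)/L^2\to\tau_*$. Since $f$ is positive, $a$ is bounded, and the error in Lemma 6 is $o(1)$.

Let $\varphi\in C_b^2$ be nondecreasing, with $0\le\varphi\le1$ and $\varphi=0$ on $(-\infty,0]$. Then $\rho(z)\ge\varphi(z/L)-o(1)$ uniformly in $z$, and $(P_v\varphi)'\ge0$. By Lemma 6 and (7),

$$\liminf J_L(t_L)\ge\mathbb EP_{\tau_*}\varphi(Y)+\frac1{f_*}\int_0^{\tau_*}(P_v\varphi)'(0)\,dv. \tag{13}$$

Let $\varphi\uparrow\mathbf 1_{(0,\infty)}$, so that $(P_v\varphi)'(0)\to\Gamma_v(0)$. Fatou's lemma and (9) give (5).

If $\tau_*=0$, we are in case (B2), and Lemma 6 shows that $Z_{t_L}/L$ converges in law to $Y$. If $\tau_*>0$ and $f$ is constant, then $a\equiv1/f_*$. Lemma 6 and (10) show that $Z_{t_L}/L$ converges in law to the density

$$x\mapsto\mathbb E\,\Gamma_{\tau_*}(x-Y)+\frac{\operatorname{sgn}x}{2f_*}\operatorname{erfc}\frac{|x|}{2\sqrt{\tau_*}}.$$

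In both cases the limit has no atom at zero. So $J_L(t_L)$ converges to the mass of the limit on $(0,\infty)$, which is the right-hand side of (5). ∎

### D.2 PROOF OF THEOREM 3

Under (B1), $\bar p(\tau)=(4\pi\tau)^{-1/2}$ and $\tau_*=f_*^2/\pi$. Write $S=s(t_L)$.

**(a)** Apply Lemma 8 with $\Lambda=20$. Put $s_0=(L\bar f/100)^2$ and $x_0=\sqrt{s_0/2}$. The accumulated drift $A=\int_0^{s_0}g_u(X_u)\,du$ satisfies

$$\mathbb EA\le\frac1{20}\int_0^{s_0}2\Gamma_u(0)\,du=\frac1{10}\sqrt{\frac{s_0}\pi}.$$

Markov's inequality gives $\mathbb P(A>x_0)<0.08$. Also $\mathbb P(Z_0+\sqrt2W_{s_0}\le-2x_0)\to\mathbb P(W_1\le-1)>0.158$. Hence $\mathbb P(X_{s_0}\le-x_0)\ge0.078$ for large $L$.

Let $r_L$ be as in Appendix C.1. While a path stays below $-r_L$, its total drift up to time $t_L$ is at most $f_*t_Le^{-r_L}<1$. A path with $X_{s_0}\le-x_0$ therefore stays below $-r_L$ if

$$\max_{s_0\le u\le S}\sqrt2(W_u-W_{s_0})<x_0-r_L-1.$$

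This event is independent of $X_{s_0}$. Lemma 7(i) gives $S\le(1+o(1))f_*^2L^2/\pi$. By the reflection principle, the probability of the event has lower limit at least

$$\operatorname{erf}\Big(\frac{\sqrt\pi\,\chi}{200\sqrt2}\Big)\ge0.006\,\chi.$$

Thus $\underline e\ge0.078\cdot0.006\,\chi\ge\chi/2500$.

To bound $\chi$, scale $f$ so that $f_*=1$, and let $x=1/(1+\sqrt{G-1})$. Apply $f_k^2\ge2xf_k-x^2$ to the $G-2$ entries other than one maximal entry. Since $1-2x-(G-2)x^2=0$, we obtain $\sum_kf_k^2\ge2x\sum_kf_k$. Hence $\chi\ge2x\ge1/\sqrt G$.

**(b)** The right-hand side of (5) equals $\frac12+\frac1\pi$, and Theorem 2 gives convergence to it.

**(c)** Here $\bar f<f_*$. Choose $\Lambda\ge20$ with $(\Lambda-1)/(\Lambda+1)>\bar f/f_*$. For $s\in[s_\Lambda/2,s_\Lambda]$, (8) gives

$$\mathbb EN(X_s)\ge(1-1/\Lambda-o(1))\,C\,\Gamma_s(0),\qquad\mathbb EV(X_s)\le(1+1/\Lambda)\,C\bar f\,\Gamma_s(0).$$

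So $a_u\ge1/f_*+c$ on a fixed interval $I\subset(0,\tau_*)$, for some $c>0$. This adds $c\int_I(P_{\tau_*-u}\varphi)'(0)\,du$ to the right-hand side of (13). As $\varphi\uparrow\mathbf 1_{(0,\infty)}$, the added term tends to $c\int_I\Gamma_{\tau_*-u}(0)\,du>0$.

**(d)** *Step 1: a lower bound on the drift.* Let $(c_k)_{k=0}^G$ be symmetric and nondecreasing for $k\le G/2$. The derivative of $\mathbb Ec_K$ with respect to $\rho$ is

$$G\sum_{k=0}^{G-1}(c_{k+1}-c_k)\binom{G-1}k\rho^k(1-\rho)^{G-1-k}.$$

Pairing $k$ with $G-1-k$, as in Anonymous (2026, Appendix D), shows that this is nonnegative for $\rho\le\frac12$. So $N$ and $V^\#(z):=\mathbb Ev_K^\#$, with $v_0^\#=v_G^\#=0$, are even and nonincreasing on $[0,\infty)$.

We have $V\le V^\#$ and $\int V^\#=Cf_*\chi^\#$. Put $\Phi(z)=C^{-1}\int_{-\infty}^zN$. Lemma 9, applied to $V^\#$ and to $\Phi'$, gives

$$g_s\ge\beta(s)\Phi',\qquad\mathbb E\Phi'(X_s)\le\Gamma_s(0),\qquad\text{where }\ \beta(s)=\frac{2\sqrt{\pi s}}{Lf_*\chi^\#}. \tag{14}$$

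By Theorem 2, $S/L^2\to f_*^2/\pi$, and so $\beta(S)\to2/\chi^\#$.

*Step 2: a smoothed negative part.* Define

$$w(s,z)=\int_z^\infty\frac{e^{\beta(s)(1-\Phi(x))}-1}{e^{\beta(s)}-1}\,dx,\qquad\gamma(\beta)=\frac\beta{e^\beta-1},$$

both extended continuously to $\beta=0$. The integrand lies in $[0,1]$. It is nonincreasing in $\beta$, because $x/(1-e^{-x})$ is increasing. So $\partial_sw\le0$ and $-1\le w'\le0$.

Differentiation gives $w''+\beta\Phi'w'=\gamma(\beta)\Phi'$. By (14),

$$\partial_sw+w''+g_sw'\le\gamma(\beta(s))\,\Phi'.$$

The function $\Phi$ approaches $0$ and $1$ exponentially fast, and $\beta$ is bounded on $[0,S]$. Hence, uniformly in $z$ and $s\le S$,

$$w=\max(-z,0)+O(1),\qquad w\,(1-w'^2)=O(1).$$

*Step 3: a supersolution.* Let $H(v,x)=\operatorname{erf}(x/(2\sqrt v))$. For $x\ge0$,

$$H_v=H_{xx},\qquad0\le H_x\le(\pi v)^{-1/2},\qquad-xv^{-3/2}\le H_{xx}\le0.$$

Fix $\varepsilon>0$ and put $\psi(s,z)=H(S-s+\varepsilon L^2,\,w(s,z))$. Then

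$$\partial_s\psi+\psi''+g_s\psi'=|H_{xx}|(1-w'^2)+H_x(\partial_sw+w''+g_sw')\le O(L^{-3})+\frac{\gamma(\beta(s))\,\Phi'}{\sqrt{\pi(S-s)}}.$$

By (B1), $\mathbb E\psi(0,Z_0)\to0$. Use Itô's formula and (14), and substitute $s=S\sin^2\vartheta$:

$$\mathbb E\psi(S,X_S)\le o(1)+\int_0^S\frac{\gamma(\beta(s))}{2\pi\sqrt{s(S-s)}}\,ds=o(1)+\frac1\pi\int_0^{\pi/2}\gamma(\beta(S)\sin\vartheta)\,d\vartheta.$$

The function $\gamma$ is decreasing, $\sin\vartheta\ge2\vartheta/\pi$, and $\int_0^\infty\gamma=\pi^2/6$. The last term is therefore at most $\pi^2/(12\beta(S))$, which tends to $\pi^2\chi^\#/24$.

*Step 4: conclusion.* On the event $X_S\le-\varepsilon^{1/4}L$ we have $\psi(S,X_S)\ge\operatorname{erf}(\varepsilon^{-1/4}/2)-o(1)$. Lemma 9 gives $\mathbb P(|X_S|\le\varepsilon^{1/4}L)=O(\varepsilon^{1/4})$. On the remaining event, $\rho(X_S)\to1$ uniformly. Therefore

$$\overline e\le\frac{\pi^2\chi^\#/24}{\operatorname{erf}(\varepsilon^{-1/4}/2)}+O(\varepsilon^{1/4}).$$

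Let $\varepsilon\downarrow0$. ∎

### D.3 PROOF OF PROPOSITION 5

Let $f_*=m_1^{\alpha_0-1}$. Throughout the run, all entries $f_1,\dots,f_{G-1}$ lie in $[1,f_*]$. Theorem 2 gives $s(t_L')/L^2\to f_*^2/\pi$, and Lemma 7(i) gives $\limsup s(t_L)/L^2\le f_*^2/\pi$. So the clock advances by $o(L^2)$ between the two times.

The Brownian increment is then $o(L)$ in probability. The accumulated drift is nonnegative and has mean $o(L)$, by (7) and $a\le1$. Hence $(Z_{t_L}-Z_{t_L'})/L\to0$ in probability.

Lemma 9 gives $\mathbb P(|Z_{t_L'}|\le\varepsilon L)=O(\varepsilon)$. Outside this event, $\rho(Z_{t_L})-\rho(Z_{t'_L})\to0$ in probability. Letting $\varepsilon\downarrow0$ completes the proof. ∎
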